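# Convex Growth Models with Unbounded Returns: When Is Finite Utility Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Le Van and Morhaim derive the existence of optimal paths, and the Bellman characterization of the value function, from a uniform bound on the tails of discounted utility. We ask when this bound follows merely from the fact that no feasible path has utility $+\infty$. We answer for convex technologies with free disposal and at most linear output, discount factors $\beta\in(0,1)$, and continuous concave returns which are bounded below or, more generally, satisfy a subsistence condition. The bound is automatic if and only if $\beta$ lies outside an interval which depends on the technology alone and which we characterize by prices. At every $\beta$ in this interval, some such return has a finite value and no optimal path from some positive stock. Under constant returns to scale, $\beta$ is in the interval exactly when $1/\beta$ lies between two von Neumann growth factors. When the asymptotic cone of the technology is primitive, as in one-sector models of sustained growth, the interval has at most one point.

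## 1 Introduction

Le Van and Morhaim (2002) treat bounded and unbounded returns together by means of one assumption, labelled (H6): the positive part of the utility earned after a distant date must be small, uniformly over feasible paths. They regard it as their central hypothesis, and check it case by case through growth estimates. It obviously excludes paths with infinite utility. We want to know when it says anything more.

The existence theorems known to us restrict the growth or the curvature of the return, or assume a tail condition outright. We fix the technology and the discount factor instead, and consider all continuous concave returns at once, subject to a subsistence condition that limits their negative part. The technology is convex with free disposal, and $0<\beta<1$.

The answer turns on a property which we call *resonance*. The discount factor $\beta$ is resonant if there are a feasible path $(x_s)$ and present-value prices with summable profits such that the stock of any date $s$, valued together with the fixed factors at the prices of any date $t$, is worth at least $\beta^{t-s}$. We prove the following.

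- If $\beta$ is not resonant, finite utility on each path implies (H6). Hence optimal paths exist and the Bellman equation characterizes the value function.
- If $\beta$ is resonant, some nonnegative, continuous, concave return has a finite value function and no optimal path from some positive stock.
- The resonant discount factors always form an interval, possibly empty.
- For a conical technology, $\beta$ is resonant if and only if $\lambda_-\le 1/\beta\le\lambda_+$. Here $\lambda_+$ is the largest factor at which some bundle can be expanded, and $\lambda_-$ is the supremum of the factors at which all goods can be expanded together.
- If the asymptotic cone is primitive, the only possible resonant value is $1/\lambda_+$, even under strictly decreasing returns.

Thus finite utility is enough in a constant-returns economy where the goods can all grow together faster than $1/\beta$. A single exhaustible resource can instead make the whole of $[1/\lambda_+,1)$ resonant. For technologies which are neither conical nor asymptotically primitive, we obtain the price characterization and the interval property, but no general formula for the endpoints.

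Section 2 sets up the model and constructs prices. Section 3 proves the characterization and compares it with earlier work. Section 4 computes the resonant interval, and Section 5 gives examples.

## 2 The Model

Let $X=\mathbb R^n_+$, $e=(1,\dots,1)$ and $|x|=\sum_i|x_i|$. We write $x\gg0$ when all coordinates are positive. The technology is a correspondence $\Gamma$ with graph $Z\subset X\times X$. A *path* is a sequence $(x_t)_{t\ge0}$ with $z_t=(x_t,x_{t+1})\in Z$ for all $t$. Given $0<\beta<1$ and $x_0\in X$, the problem is

$$\text{Maximize }\ \sum_{t=0}^{\infty}\beta^tF(x_t,x_{t+1})\quad\text{over the paths from }x_0 .$$

Its value is $V(x_0)$. Throughout, the technology satisfies:

**(A1)** $Z$ is closed and convex, $(0,0)\in Z$, and $|y|\le\gamma(1+|x|)$ on $Z$ for some $\gamma$.

**(A2)** If $(x,y)\in Z$, $x'\ge x$ and $0\le y'\le y$, then $(x',y')\in Z$.

**(A3)** Some $(x,y)\in Z$ has $y\gg0$.

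Let $F^+=\max(F,0)$ and $F^-=\max(-F,0)$. A return $F:Z\to\mathbb R\cup\{-\infty\}$ is *admissible* if it is concave, is continuous as a map into $[-\infty,\infty)$, and satisfies:

**(A4)** There is a path $(\bar x_t)$ with $\sum_t\beta^tm_t<\infty$, where $m_t=\sup_{z\in Z}F^-\big((\bar z_t+z)/2\big)$.

**(A5)** There is no path along which $\sum_{t\le T}\beta^tF(z_t)\to+\infty$.

The condition under study keeps its original label:

**(H6)** For every bounded $B\subset X$, $\ \sum_{t\ge T}\beta^tF^+(z_t)\to0$ as $T\to\infty$, uniformly over the paths starting in $B$.

### Comments on the assumptions

By (A1), any sequence of paths with bounded initial stocks has a subsequence converging, date by date, to a path. By (A1)–(A3), every $x_0\gg0$ starts a *positive path*, meaning one with $x_t\gg0$ for all $t$.

The correspondence $\Gamma$ is continuous, with nonempty compact values. To see lower semi-continuity, let $x^k\to x$ and $y\in\Gamma(x)$. There are $\alpha_k\le 1$ with $\alpha_k\to1$ and $\alpha_kx\le x^k$, and then $\alpha_ky\in\Gamma(x^k)$.

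Theorems 1 and 2 of Le Van and Morhaim therefore give the following whenever $F$ is continuous and (H6) holds. An optimal path exists from every stock. Moreover, $V$ is the only upper semi-continuous solution $f$ of

$$f(x)=\max\{F(x,y)+\beta f(y):y\in\Gamma(x)\}$$

such that $\limsup_t\beta^tf(x_t)\le0$ on every path and $\beta^tf(x_t)\to0$ on every path with utility $>-\infty$.

(A4) is the subsistence condition. It holds if $F$ is bounded below. Suppose next that $F=u\circ c$, where $c\ge0$ is concave on $Z$ and $u$ is increasing. Then $F((\bar z_t+z)/2)\ge u(c(\bar z_t)/2)$. For logarithmic or power $u$, (A4) thus holds as soon as one path has $\sum_t\beta^tF^-(z_t)<\infty$.

(A5) is necessary for (H6). The question is whether it is sufficient.

### Prices

A *price system* is a sequence of affine functions $P_t(x)=p_t\cdot x+r_t$, with $p_t\ge0$, $r_t\ge0$ and $r_t\to0$, such that

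$$P_{t+1}(y)\le P_t(x)\qquad\text{for all }(x,y)\in Z.\tag{1}$$

Taking $(x,y)=(0,0)$ shows that $r_t$ is nonincreasing. The difference $r_t-r_{t+1}$ bounds the profit $p_{t+1}\cdot y-p_t\cdot x$, so $r_t$ may be read as the value of the fixed factors. The induction in the next proof is that of Weitzman (1973), carried out without an optimal path.

**Lemma 1** *Let $G_t:Z\to[0,\infty)$ be concave functions with $\sum_tG_t(z_t)<\infty$ on every path. Let $W_t(x)$ be the supremum of $\sum_{j\ge0}G_{t+j}(z_j)$ over the paths from $x$. Then every $W_t$ is finite, and there is a price system with $P_0(e)\le W_0(e)$, $P_t\ge W_t$, and*

$$G_t(x,y)+P_{t+1}(y)\le P_t(x)\qquad\text{on }Z.\tag{2}$$

**Proof:** Suppose that $W_0(x)=\infty$, and take paths $x^k$ from $x$ with $\sum_tG_t(z^k_t)\ge4^k$, $k\ge1$. By (A1), $\sum_k2^{-k}x^k$ is a path. Since $G_t$ is concave and nonnegative, the sum along this path is at least $2^k$ for every $k$, a contradiction. So $W_0$ is finite.

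Each $W_t$ is concave and nonnegative, and $W_t(x)\ge G_t(x,y)+W_{t+1}(y)$ on $Z$. If $W_t$ is finite, then $W_{t+1}$ is finite at some $y\gg0$, by (A3). Any $y'\in X$ can be written into a decomposition $y=\alpha y'+(1-\alpha)y''$ with $\alpha\in(0,1)$ and $y''\in X$. Hence $\alpha W_{t+1}(y')\le W_{t+1}(y)$, and $W_{t+1}$ is finite.

Choose an affine $Q_0\ge W_0$ on $X$ with $Q_0(e)=W_0(e)$. Given an affine $Q_t\ge W_t$, set

$$\varphi(y)=\inf\{Q_t(x)-G_t(x,y):(x,y)\in Z\}.$$

This function is convex and $\varphi\ge W_{t+1}$. By (A3), the relative interior of its domain meets the interior of $X$. Fenchel's duality theorem (Rockafellar, 1970, Theorem 31.1) gives an affine $Q_{t+1}$ with $W_{t+1}\le Q_{t+1}\le\varphi$ on $X$. The functions $Q_t$ thus satisfy (2).

Write $Q_t(x)=p_t\cdot x+b_t$. Since $Q_t\ge0$ on $X$, we have $p_t\ge0$ and $b_t\ge0$. Inequality (2) at $(0,0)$ shows that $b_t$ is nonincreasing. Then $P_t=Q_t-\lim_sb_s$ is a price system satisfying (2), with $P_0(e)\le W_0(e)$. Summing (2) along paths gives $P_t\ge W_t$.

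Q.E.D.

**Lemma 2** *If $F$ is admissible, there is a price system such that*

$$\beta^tF^+(x,y)+P_{t+1}(y)\le P_t(x)\qquad\text{on }Z.\tag{3}$$

*In particular, every path has a well-defined utility in $[-\infty,\infty)$, and $V\le P_0$.*

**Proof:** Put $G_t(z)=2\beta^t\big[F((\bar z_t+z)/2)+m_t\big]$. This function is finite, concave and nonnegative. Since $F(\bar z_t)\ge-m_t$, concavity gives $G_t\ge\beta^tF$, and so $G_t\ge\beta^tF^+$. If $\sum_tG_t(z_t)=\infty$ on some path, the average of that path and $(\bar x_t)$ violates (A5). Lemma 1 therefore applies.

Q.E.D.

## 3 Resonance and the Existence of an Optimal Solution

**Definition** *The discount factor $\beta$ is resonant if there are a price system $(P_t)$ and a path $(x_s)$ such that*

$$P_t(x_s)\ge\beta^{t-s}\qquad\text{for all }s,t\ge0.\tag{4}$$

The return plays no part in this definition. For $Z=\{0\le y\le Ax\}$ with $A>1$, the choices $P_t(x)=A^{-t}x$ and $x_s=A^s$ show that $1/A$ is resonant.

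**Proposition 1** *If some admissible return violates* (H6)*, then $\beta$ is resonant.*

**Proof:** There are $\varepsilon>0$, dates $T_k\to\infty$ and paths $x^k$ with bounded initial stocks such that $\sum_{i\ge T_k}\beta^iF^+(z^k_i)\ge\varepsilon$. We may assume that $x^k$ converges to a path $x$. Let $(P_t)$ be given by Lemma 2, and fix $s$ and $t$.

The technology and the return are stationary, so we may apply (3) at date $t+j$ to the pair $z^k_{s+j}$. Summing over $j\ge0$, we get, whenever $T_k\ge s$,

$$P_t(x^k_s)\ \ge\ \sum_{j\ge0}\beta^{t+j}F^+(z^k_{s+j})\ =\ \beta^{t-s}\sum_{i\ge s}\beta^iF^+(z^k_i)\ \ge\ \varepsilon\beta^{t-s}.$$

Let $k\to\infty$. Then $(P_t/\varepsilon)$ and $(x_s)$ satisfy (4).

Q.E.D.

For the converse we use a theorem of James (1964): a nonempty bounded closed convex subset of a real Banach space is weakly compact if every continuous linear functional attains its supremum on it.

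**Proposition 2** *Let $\beta$ be resonant. There is a return with no optimal path from some positive stock, and there is a return with $\inf_t\beta^tV(x_t)>0$ along some path. Both can be chosen nonnegative, continuous, concave, nondecreasing in $x$ and nonincreasing in $y$, with $F$ and $V$ bounded above by affine functions. In particular, both are admissible.*

**Proof:** Let $(P_t)$ and $(x_s)$ satisfy (4). Averaging $(x_s)$ with a positive path and doubling the prices, we may assume that $x_s\gg0$. Shifting both sequences by the same number of periods, we may assume that $r_0\le1/2$.

*Step 1: a family of returns.* Choose dates $s_1<s_2<\cdots$ with $2r_{s_j}\le4^{-j}$, and set

$$\varepsilon_j=\frac1{j+1},\qquad \zeta^j=\big(x_{s_j},(1-\varepsilon_j)x_{s_j+1}\big),\qquad g_j=\varepsilon_j\beta^{-s_j}.$$

We regard $\zeta^j$ as an activity with reward $g_j$.

Let $\hat Z=\{(x,y)\in X\times\mathbb R^n:(x,y^+)\in Z\}$. This set is closed and convex, contains $Z$, and is stable when $x$ is raised or $y$ is lowered. Each $\zeta^j$ is interior to $\hat Z$, because $(1-\varepsilon_j/2)(x_{s_j},x_{s_j+1})\in Z$ has strictly smaller inputs and strictly larger outputs.

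For $z\in\hat Z$, let $\mathcal A(z)$ be the set of sequences $a=(a_j)\ge0$ such that $\sum_ja_j\le1/2$ and

$$z\in\sum_{j\le N}a_j\zeta^j+\Big(1-\sum_{j\le N}a_j\Big)\hat Z\qquad\text{for every }N.$$

The graph of $\mathcal A$ is convex, and closed for the product topology. The set $\mathcal A(z)$ contains $0$, and reduces to $\{0\}$ on the boundary of $\hat Z$. It can only grow when $x$ is raised or $y$ is lowered. If $L$ is affine and nonnegative on $\hat Z$, then

$$L(z)\ge\sum_ja_jL(\zeta^j)\qquad\text{for }a\in\mathcal A(z).\tag{5}$$

Taking $L(x,y)=P_0(x)$ and using (4) gives $\sum_ja_j\beta^{-s_j}\le P_0(x)$. Therefore

$$\sum_{j\ge N}a_jg_j\le\varepsilon_NP_0(x).\tag{6}$$

For a bounded sequence $w\ge0$, define

$$F_w(z)=\max_{a\in\mathcal A(z)}\sum_jw_ja_jg_j .$$

By (6), the objective is continuous on the graph of $\mathcal A$. Since $a$ ranges in the compact set $[0,1/2]^{\mathbb N}$, the maximum is attained and $F_w$ is upper semi-continuous. It is concave, has the required monotonicity, and satisfies $0\le F_w(x,y)\le\|w\|_\infty P_0(x)$.

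Being finite and concave, $F_w$ is continuous in the interior of $\hat Z$. At a boundary point it is zero, so it is continuous there by nonnegativity and upper semi-continuity.

*Step 2: the value is finite.* The affine function $D_t(x,y)=P_t(x)-P_{t+1}(y)$ is nonnegative on $\hat Z$. By (1) and (4),

$$D_t(\zeta^j)=P_t(x_{s_j})-(1-\varepsilon_j)P_{t+1}(x_{s_j+1})-\varepsilon_jr_{t+1}\ \ge\ \varepsilon_j\big(\beta^{t-s_j}-r_{t+1}\big).$$

If $\beta^{t-s_j}\ge2r_{t+1}$, it follows that $\beta^tg_j\le2D_t(\zeta^j)$. Otherwise $\beta^{t-s_j}<2r_{t+1}\le1$. In that case $t>s_j$ and $\beta^{t-s_j}\le4^{-j}$, whence $\beta^tg_j\le2^{-j}\beta^{(t-s_j)/2}$. In both cases,

$$\beta^tg_j\le2D_t(\zeta^j)+2^{-j}\beta^{(t-s_j)/2}\,\mathbf 1_{\{t>s_j\}}.$$

Let $(\xi_t)$ be any path and let $a^t\in\mathcal A(\xi_t,\xi_{t+1})$. Multiply by $a^t_j$, use (5) with $L=D_t$, and sum over $t$. The terms $D_t(\xi_t,\xi_{t+1})$ telescope, so

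$$\sum_t\sum_j\beta^ta^t_jg_j\ \le\ 2P_0(\xi_0)+\frac1{1-\sqrt\beta}.\tag{7}$$

The value function of every $F_w$ is thus bounded above by an affine function.

*Step 3: utility can be postponed indefinitely.* Fix $N\ge1$ and let $\theta_0=1/2$. Put $\theta_{t+1}=(1-\varepsilon_j)\theta_t$ if $t=s_j$ with $j\ge N$, and $\theta_{t+1}=\theta_t$ otherwise. Then $\xi_t=\theta_tx_t$ is a path from $x_0/2$.

At the date $t=s_j$, $j\ge N$, we have $(\xi_t,\xi_{t+1})=\theta_t\zeta^j$. So activity $j$ can be run at level $\theta_t$, for a discounted reward

$$c^N_j=\varepsilon_j\theta_{s_j}=\theta_{s_j}-\theta_{s_j+1}.$$

Put $c^N_j=0$ for $j<N$. Since $\prod_{j\ge N}(1-\varepsilon_j)=0$, we have $\sum_jc^N_j=1/2$.

This path coincides with $(x_t/2)$ up to date $s_N$, and $N$ is arbitrary. For $w\equiv1$ we conclude that $\beta^tV(x_t/2)\ge1/2$ for all $t$. This proves the second assertion.

*Step 4: the supremum need not be attained.* Let $C$ be the set of sequences $c$ such that

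$$0\le c_j\le\sum_t\beta^ta^t_jg_j\qquad\text{for all }j,$$

for some path $(\xi_t)$ from $x_0/2$ and some $a^t\in\mathcal A(\xi_t,\xi_{t+1})$. The set $C$ is convex, and bounded in $l^1$ by (7).

It is also closed. Given a convergent sequence in $C$, extract a subsequence along which the associated paths and levels converge coordinatewise. For each $j$, one passes to the limit in the sum over $t$, since its terms are dominated by $\beta^tg_j$.

A weak cluster point of the sequence $c^N\in C$ would have all coordinates equal to zero and sum equal to $1/2$. Hence $C$ is not weakly compact. By James's theorem, some $w\in l^\infty$ does not attain its supremum on $C$.

If $c\in C$, then $c'=c\,\mathbf 1_{\{w>0\}}\in C$ and $w\cdot c'=w^+\cdot c\ge w\cdot c$. So $w^+$ has the same supremum as $w$, and does not attain it either.

Take $F=F_{w^+}$. For every $c\in C$, the number $w^+\cdot c$ is at most the utility of an associated path. Conversely, choosing maximizers $a^t$ shows that the utility of any path from $x_0/2$ equals $w^+\cdot c$ for some $c\in C$. An optimal path from $x_0/2$ would therefore give a maximizer of $w^+$ on $C$, and there is none.

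Q.E.D.

**Theorem 1** *Assume* (A1)–(A3) *and $0<\beta<1$. The following are equivalent:*

*(i) $\beta$ is not resonant.*

*(ii) Every admissible return satisfies* (H6).

*(iii) For every admissible return, there is an optimal path from every initial stock.*

*(iv) For every admissible return, $\limsup_t\beta^tV(x_t)\le0$ along every path.*

**Proof:** Proposition 1 shows that (i) implies (ii). That (ii) implies (iii) is the theorem of Le Van and Morhaim recalled in Section 2. Also, (ii) implies (iv), since $\beta^tV(x_t)$ is at most the supremum of $\sum_{i\ge t}\beta^iF^+(z'_i)$ over the paths $x'$ from $x_0$. By Proposition 2, each of (iii) and (iv) implies (i).

Q.E.D.

**Remark 1** Lemmas 1 and 2 and Proposition 1 use (A2) only to ensure that $\Gamma(x)\ne\emptyset$. Moreover, a pair satisfying (4) for $Z$ also satisfies it for the free-disposal hull of $Z$. So if $\Gamma$ has nonempty values and (A1) and (A3) hold, admissible returns satisfy (H6) whenever $\beta$ is not resonant for that hull. This covers irreversible investment.

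**Remark 2** By (3), a return which is admissible at $\beta$ satisfies (H6) at every smaller discount factor. For a given return, the issue therefore arises only at the largest discount factor at which it is admissible. This is the boundary case left out by strict growth inequalities.

### Comparison with some other results

Boyd (1990) controls the return by a weight function. Rincón-Zapatero and Rodríguez-Palmero (2003) and Martins-da-Rocha and Vailakis (2010) use summable local bounds, and Alvarez and Stokey (1998) use homogeneity. Kamihigashi (2014) assumes transversality for two functions which bracket the value. In continuous time, Balder (1983) and Besov (2018) impose analogues of (H6). These results do not require convexity. In convex models at a non-resonant $\beta$, Theorem 1 replaces all such upper bounds by (A5).

The comparison between discounting and attainable growth goes back to McFadden (1967), Brock and Gale (1969) and Magill (1981). Freni, Gozzi and Salvadori (2010) give a sufficient and almost necessary condition for existence in linear multisector models in continuous time, with homothetic isoelastic preferences. Our condition is exact for the class of admissible returns, and involves no growth rate or elasticity of utility.

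The closest question we know is that of Kramkov and Schachermayer (1999). They fix a utility of terminal wealth and let the financial market vary. They find that a finite value always yields an optimum exactly when the asymptotic elasticity of the utility is below one. Here the roles are reversed, and stationarity does the work of their elasticity condition. James's theorem was used to link attainment with uniform integrability by Jouini, Schachermayer and Touzi (2006). The additional difficulty in Proposition 2 is to do so with a single stationary continuous return on a prescribed technology.

## 4 The Set of Resonant Discount Factors

Let $K=\bigcap_{\alpha>0}\alpha Z$ be the asymptotic cone of $Z$. It is a closed convex cone contained in $Z$, it satisfies (A2), and $|y|\le\gamma|x|$ on $K$. It contains every limit of $z^k/M_k$ with $z^k\in Z$ and $M_k\to\infty$. A *$K$-path* is a finite or infinite path for the technology $K$. Applying (1) to large multiples of a point of $K$ gives

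$$p_{t+1}\cdot y\le p_t\cdot x\qquad\text{on }K.\tag{8}$$

Define

$$\lambda_+=\max\{\lambda\ge0:(v,\lambda v)\in K\text{ for some }v\ne0\},$$

$$\lambda_-=\sup\{\lambda\ge0:(v,\lambda v)\in K\text{ for some }v\gg0\}.$$

Growth factors of this kind, and the next lemma, are classical in von Neumann–Gale theory (Gale, 1956; Makarov and Rubinov, 1970).

**Lemma 3** *(a) Let $y_0,\dots,y_T$ be a $K$-path with $T\ge1$ and $y_T\ge\mu^Ty_0$, where $\mu>0$. Then $\mu\le\lambda_+$ if $y_0\ne0$, and $\mu\le\lambda_-$ if $y_0\gg0$.*

*(b) If $\lambda>\max(\lambda_+,1)$, then $\lambda^{-t}x_t$ is bounded along every path.*

**Proof:** (a) Let $v=\sum_{i<T}\mu^{-i}y_i$. The point $\sum_{i<T}\mu^{-i}(y_i,y_{i+1})$ of $K$ has input $v$ and output at least $\mu v$.

(b) The compact convex set $\{y-\lambda x:(x,y)\in K,\ |x|=1\}$ does not meet $X$. By strict separation and a small perturbation, some $q\gg0$ is strictly negative on it. Then $q\cdot(y-\lambda x)$ is bounded above on $Z$. Indeed, otherwise, dividing by $|x|$ and passing to a limit would give a point of $K$ with $|x|=1$ at which it is nonnegative. Thus $q\cdot x_{t+1}\le\lambda q\cdot x_t+M$ for some constant $M$, and (b) follows.

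Q.E.D.

**Theorem 2** *Assume* (A1)–(A3). *The resonant discount factors form an interval, possibly empty, and each of them satisfies $\beta\lambda_+\ge1$.*

**Proof:** Let $(P^i,x^i)$ satisfy (4) at $\beta_i$, for $i=1,2$. Put $P=2(P^1+P^2)$ and $x=(x^1+x^2)/2$. For $\beta$ between $\beta_1$ and $\beta_2$,

$$P_t(x_s)\ge\beta_1^{t-s}+\beta_2^{t-s}\ge\beta^{t-s}.$$

Finally, (4) gives $P_0(x_s)\ge\beta^{-s}$, which contradicts Lemma 3(b) if $\beta\lambda_+<1$.

Q.E.D.

The next lemma produces (4), except that the constant terms need not tend to zero.

**Lemma 4** *Let $\beta\lambda_+\ge1$. Suppose that $\sum_t\beta'^{\,t}\min_ix_{t,i}<\infty$ for every $\beta'\in(0,\beta)$ and every path. Then there are a path $(x_s)$ and functions $Q_t(x)=q_t\cdot x+b_t$, with $q_t\ge0$ and $b_t\ge0$, which satisfy (1), (4) and $Q_0(e)\le1$. If $Z$ is a cone, one can take $b_t=0$.*

**Proof:** Let $\beta_k$ increase strictly to $\beta$, and put

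$$h_k(x)=\min\{|x|,\ k\min_ix_i\}.$$

This function is concave and homogeneous of degree one on $X$. Let $V^k$ be the value function for the return $h_k(x)$ and the discount factor $\beta_k$. By Lemma 1, $M_k=V^k(e)$ is finite, and there is a price system with $P^k_0(e)\le M_k$ and $P^k_t\ge\beta_k^tV^k$. If $Z$ is a cone, $V^k$ is homogeneous, and the linear parts of the $P^k_t$ have the same properties. In that case we use the linear parts.

Let $(\hat x_t)$ be a positive path from $e$. Take $v\ne0$ with $v\le e$ and $(v,\lambda_+v)\in K$. The path $\xi_t=(\hat x_t+\lambda_+^tv)/2$ is positive and starts below $e$. We have $\beta_k^th_k(\xi_t)\uparrow\beta^t|\xi_t|\ge|v|/2$ for every $t$. By (A2) and monotone convergence, $M_k\to\infty$.

Choose a path $x^k$ from $e$ with utility at least $M_k-1$. By (A1), its utility before date $s$ is at most a constant $L_s$ which does not depend on $k$. So $\beta_k^sV^k(x^k_s)\ge M_k-1-L_s$, and

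$$\frac{P^k_t(x^k_s)}{M_k}\ge\beta_k^{t-s}\Big(1-\frac{1+L_s}{M_k}\Big).$$

For each $t$, the coefficients of $P^k_t/M_k$ are bounded, because $P^k_t(\hat x_t)\le M_k$. A diagonal subsequence gives $(Q_t)$ and $(x_s)$.

Q.E.D.

**Theorem 3** *Assume* (A1)–(A3)*, and let $Z$ be a cone. Then $\beta\in(0,1)$ is resonant if and only if $\lambda_-\le1/\beta\le\lambda_+$.*

**Proof:** Here $Z=K$. Suppose that $\lambda_-\le1/\beta\le\lambda_+$, and consider any path. Raise its initial stock to $Me$, with $M>0$. Lemma 3(a) gives $\min_ix_{t,i}\le M\lambda_-^t$ for $t\ge1$. So Lemma 4 applies with $b_t=0$, and $\beta$ is resonant.

Conversely, let $(P,x)$ satisfy (4). By Theorem 2, $1/\beta\le\lambda_+$. Suppose that $\beta\lambda_->1$. Take $\lambda>1/\beta$ and $v\gg0$ with $(v,\lambda v)\in Z$, scaled so that $v\ge x_0$. For every $k$,

$$v,\ \lambda v,\ \dots,\ \lambda^kv,\ \lambda^kx_1,\ \lambda^kx_2,\ \dots$$

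is a path. Hence $\lambda^kp_{s+k}\cdot x_s\le P_0(v)$ for $s\ge1$, and

$$\beta^k\le P_{s+k}(x_s)\le\lambda^{-k}P_0(v)+r_{s+k}.$$

Letting $s\to\infty$ gives $(\beta\lambda)^k\le P_0(v)$ for all $k$, which is impossible.

Q.E.D.

We say that $K$ is *primitive* if, for some $\nu\ge1$, every $x\in X\setminus\{0\}$ starts a $K$-path which is strictly positive at step $\nu$.

**Theorem 4** *Assume* (A1)–(A3)*, and let $K$ be primitive. If $\lambda_+>1$, then $1/\lambda_+$ is resonant and no other discount factor is. If $\lambda_+\le1$, no discount factor is resonant.*

**Proof:** By Theorem 2, we may suppose that $\lambda:=\lambda_+>1$. Combining the $K$-paths from the unit vectors, we find $\delta>0$ such that $\delta|x|e$ can be reached in $K$ from any $x$ in $\nu$ steps.

Take $v$ with $|v|=1$ and $(v,\lambda v)\in K$. For $k\ge2\nu$, one can go from $x$ to $\delta|x|v$, expand for $k-2\nu$ steps, and then reach $\delta^2\lambda^{k-2\nu}|x|e$ at step $k$. Every nonnegative sequence $(p_t)$ satisfying (8) therefore obeys

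$$p_t\cdot x\ge\delta^2\lambda^{k-2\nu}|x|\,|p_{t+k}|\qquad(k\ge2\nu).\tag{9}$$

Let $(P,x)$ satisfy (4). Since $p_s\cdot x_s\le P_0(x_0)$, inequality (9) gives

$$\beta^k\le|p_{s+k}|\,|x_s|+r_{s+k}\le\delta^{-2}\lambda^{2\nu-k}P_0(x_0)+r_{s+k}.$$

Letting $s\to\infty$, and then $k\to\infty$, yields $\beta\lambda\le1$. By Theorem 2, $\beta=1/\lambda$.

Conversely, let $\beta=1/\lambda$. By Lemma 3(b), Lemma 4 applies. It gives $(Q_t)$ and $(x_s)$, where $b_t$ is nonincreasing and $b_t\le1$. The sequence $(q_t)$ satisfies (8), hence (9). We have to replace $b_t$ by a sequence tending to zero.

For $s>t$,

$$q_t\cdot x_s\ge\beta^{t-s}-1\ge(1-\beta)\beta^{t-s}.\tag{10}$$

In particular, $|x_s|\to\infty$ and $|q_t|\,|x_{t+1}|\ge\lambda-1$.

A $K$-path $y_0,\dots,y_j$ with $|y_0|=1$ can be continued to $\delta|y_j|e\ge\delta|y_j|y_0$ in $\nu$ more steps. By Lemma 3(a), $|y_j|\le\lambda^{j+\nu}/\delta$. The sequence $(x_s,\dots,x_{s+j})/|x_s|$ is bounded, and its cluster points as $s\to\infty$ are such $K$-paths. Thus

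$$\limsup_{s\to\infty}\frac{|x_{s+j}|}{|x_s|}\le\frac{\lambda^{j+\nu}}{\delta}.$$

By (9) with $k=2\nu$,

$$q_{s+j}\cdot x_s\ge\delta^2|x_s|\,|q_{s+j+2\nu}|\ge\delta^2(\lambda-1)\frac{|x_s|}{|x_{s+j+2\nu+1}|}.$$

Put $\kappa=\min\{1-\beta,\ \delta^3(\lambda-1)\lambda^{-3\nu-1}\}$. The last two displays give $\liminf_sq_{s+j}\cdot x_s\ge\kappa\beta^j$ for every $j\ge0$. Now let

$$\eta_t=\max_{0\le j\le t}\big(\kappa\beta^j-q_t\cdot x_{t-j}\big)^+ .$$

The term of index $j$ is at most $\kappa\beta^j$, and tends to zero as $t\to\infty$. Hence $\eta_t\to0$. Define

$$P_t(x)=\kappa^{-1}\Big(q_t\cdot x+b_t-\lim_sb_s+\sup_{s\ge t}\eta_s\Big).$$

The supremum is nonincreasing in $t$ and tends to zero, so $(P_t)$ is a price system. It satisfies (4) for $s>t$ by (10), and for $s\le t$ by the definition of $\eta_t$.

Q.E.D.

## 5 Examples and Applications

### 5.1 Example 1: the one-sector model

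Let $\Gamma(x)=[0,f(x)]$, where $f\ge0$ is continuous, concave, nondecreasing and not identically zero. Put $A=\lim_{x\to\infty}f(x)/x$, so that $K=\{0\le y\le Ax\}$.

**Proposition 3** *Let $0<\beta<1$. If $\beta A\ne1$, every admissible return satisfies* (H6) *and has an optimal path from every stock. If $\beta A=1$, some admissible return has no optimal path from some positive stock.*

**Proof:** Here $\lambda_+=A$, and $K$ is primitive if $A>0$. Apply Theorems 1, 2 and 4.

Q.E.D.

The case $\beta A>1$ is that of sustained growth. There the estimate which Le Van and Morhaim use for general returns, their (H7) and (H8), is unavailable.

Summable majorants may be unavailable too. Let $f(x)=Ax$ with $A>1$, and let $\beta A^\theta=1$ with $0<\theta<1$. Take $F(x,y)=u(Ax-y)$, where $u\ge0$ is continuous, increasing and concave, and equals $c^\theta(\ln c)^{-\sigma}$ for large $c$, with $1-\theta<\sigma\le1$. The series $\sum_t\beta^tu(A^t)$ diverges.

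Write consumption as $A^t\xi_t$, so that $\sum_t\xi_t\le Ax_0$. Separating the cases $\xi_t\ge A^{-t/2}$ and $\xi_t<A^{-t/2}$ gives, for some constant $M$ and all large $t$,

$$\beta^tu(A^t\xi_t)\le M\big(\xi_t^\theta t^{-\sigma}+A^{-\theta t/2}\big).$$

By Hölder's inequality, the return is admissible, and Proposition 3 applies.

### 5.2 Example 2: growth with an exhaustible resource

Let $0<b\le1<a$, and

$$Z=\{(x,y)\in X\times X:\ y_1\le ax_1,\ y_2\le bx_2\}.$$

Then $\lambda_-=b$ and $\lambda_+=a$. By Theorem 3, the resonant set is $[1/a,1)$.

For $\beta\in(1/a,1)$, the failure of existence can be seen with a nested CES utility of consumption alone. Choose $\theta\in(0,1)$ with $\beta a^\theta b^{1-\theta}=1$. Put $c=(ax_1-y_1,\ bx_2-y_2)$ and

$$H(c)=c_1^\theta c_2^{1-\theta},\qquad F(x,y)=\frac{c_1H(c)}{c_1+H(c)},$$

with $F=0$ when $c_1=0$. This return is continuous, concave and homogeneous of degree one.

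**Proposition 4** *In this model, $V(x)=H(x)/\beta$ for every $x\gg0$, and no path from $x$ is optimal.*

**Proof:** Every path from $x$ satisfies $\sum_ta^{-t}c_{t,1}\le ax_1$ and $\sum_tb^{-t}c_{t,2}\le bx_2$. By Hölder's inequality, $\sum_t\beta^tH(c_t)\le H(x)/\beta$. Since $F<H$ wherever $H>0$, and $F=0$ elsewhere, every path has utility strictly below $H(x)/\beta$.

Now accumulate until date $T$ and then consume everything. This gives $\beta^TH(c_T)=H(x)/\beta$. Moreover, $H(c_T)/c_{T,1}\to0$ as $T\to\infty$, because $b<a$. The utilities of these paths therefore tend to $H(x)/\beta$.

Q.E.D.

### 5.3 Example 3: growth with a renewable resource

Keep the technology of Example 2 with $b<1$, but replace the second constraint by $y_2\le bx_2+\rho$, where $\rho>0$. The asymptotic cone is unchanged.

**Proposition 5** *For every $\rho>0$, the only resonant discount factor is $1/a$.*

**Proof:** The prices $P_t(x)=a^{-t}x_1$ and the path $x_s=(a^s,0)$ satisfy (4) at $\beta=1/a$.

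Conversely, let $(P,x)$ satisfy (4) at $\beta$. Applying (1) to the input $0$ and the output $(0,\rho)$ gives $\rho\,p_{t+1,2}\le r_t-r_{t+1}$, so $p_{t,2}\to0$. The sequence $x_{s,2}$ is bounded. Also $x_{s,1}\le a^sx_{0,1}$, and $p_{t,1}\le a^{-t}p_{0,1}$ by (8). Hence, for every $k$,

$$\beta^k\le\limsup_{s\to\infty}P_{s+k}(x_s)\le a^{-k}p_{0,1}x_{0,1}.$$

Thus $\beta a\le1$, and Theorem 2 gives equality.

Q.E.D.

An arbitrarily small renewal of the resource therefore shrinks the resonant set from $[1/a,1)$ to one point. In particular, the asymptotic cone alone does not determine that set in general.
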